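# The Cost of Secret Inflation in Verifying Approximate Pre-Opacity of Contractive Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the secret can be represented when approximate $K$-step pre-opacity is verified. The method of Hou, Liu, Yin and Zamani inflates the secret by $\theta$, and we show that its estimator can have $2^{\Omega(\theta^{-1/2})}$ states. For bounded Lipschitz systems with contraction factor $\rho<1$ and outputs in $[0,1]^p$, we reduce the cost to a polynomial in $1/\theta$ at any fixed output tolerance $\varepsilon$. For fixed $K$, a predictor with $O(\theta^{-D})$ states suffices, where $D=p\log(\lfloor1/\varepsilon\rfloor+1)/\log(1/\rho)$. Verification takes time $\theta^{-D-o(1)}$ when $D$ is large compared with the dimensions. If $1/\varepsilon$ is not an integer, the state bound is optimal in the worst case up to a constant factor, already in dimension $p+2$. If $\rho$ is also rational, the time exponent is optimal under the strong exponential time hypothesis. A fixed linear system nearly attains the state exponent for $p=1$, $\rho=1/2$ and small $\varepsilon$. Under incremental input-to-state stability alone, no polynomial state bound holds.

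**Index Terms:** Pre-opacity, finite abstractions, lower bounds.

## I. Introduction

A control system that is watched from outside may give away its plans as well as its present state. Opacity is the standard formal requirement against such leaks: every observation must admit a non-secret explanation. A recent overview is given in [4].

Yang and Yin [2] introduced pre-opacity, which protects future visits to secret states, and proved it PSPACE-hard for discrete-event systems. Yin, Zamani and Liu [3] introduced approximate opacity, in which the intruder measures outputs with precision $\delta$. Hou, Liu, Yin and Zamani [1] combined the two notions. They verify approximate pre-opacity of an incrementally stable system by applying a subset construction to a grid abstraction. For general finite systems, exponential time cannot be avoided under the exponential time hypothesis [5].

The method of [1] makes two concessions. It weakens the intruder's precision, and it inflates the secret by $\theta$. The first is often harmless, since that precision is seldom known exactly. The second changes the specification. In the example of [1], the secret $[11,12)$ becomes $[8.7,12)$. Reducing $\theta$ is expensive, because the grid must have mesh at most $\theta$ and the estimator ranges over subsets of that grid.

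**Our contribution.** We determine how far this dependence on $\theta$ can be improved for bounded Lipschitz systems with contraction factor $\rho$ and outputs in $[0,1]^p$. Let $n$ and $m$ be the state and input dimensions, and fix the permitted loss $\varepsilon\in(0,1)$ of precision. For $\theta\in(0,1)$, put
$$
b=\lfloor 1/\varepsilon\rfloor+1,\qquad M=b^p,\qquad
L=\left\lceil\frac{\log(1/\theta)}{\log(1/\rho)}\right\rceil,\qquad
D=\frac{\log M}{\log(1/\rho)}.
$$
For $0\le K\le L$, the governing quantity is
$$
M^{L-K}=\Theta(\theta^{-D}M^{-K}).
$$

1. We construct a predictor with $O(M^{L-K})$ states and a verification algorithm with running time $(M^{L-K}+\theta^{-12(n+m)})^{1+o(1)}$ (Theorems 1 and 2).
2. If $1/\varepsilon\notin\mathbb N$, then $\Omega(M^{L-K})$ states are necessary in the worst case, already for $\delta=0$, $n=p+2$ and $m=p+1$. The bound also holds for the estimator of every abstraction in the sense of [1] that meets the two tolerances (Theorem 3). For rational $\rho$, the term $M^{L-K}$ in the running time has the optimal exponent under the strong exponential time hypothesis, SETH (Theorem 4).
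3. Under the weaker stability assumption of [1], $2^{\Omega(\theta^{-1/2})}$ states can be necessary (Proposition 2).
4. The systems in items 2 and 3 depend on $\theta$. For $p=1$, $\rho=1/2$, small $\varepsilon$ and fixed $K$, a single linear system with a box secret needs exponent $D-O(\log D)$ as $\theta\to0$ (Theorem 5).

Thus each extra step of look-ahead divides the worst-case number of states by $M$. Moreover, the degree in $1/\theta$ is unbounded even in dimension three. The constants in our upper bounds are exponential in the size of a grid determined by $\varepsilon$, so the gain concerns the regime $\theta\ll\varepsilon$.

The closest earlier technique is the approximate determinization of discounted-sum automata by Boker and Henzinger [6]. They use bounded unfolding, prove lower bounds in the precision, and exploit non-integral discount factors. Monitors for discounted sums with a tolerance band are studied in [7]. These works do not treat continuous-state estimation or the interaction of two tolerances. Representing a stable system by its recent inputs [8] and using grids of several scales [9] are established ideas. Other borrowed tools are credited where they are used.

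## II. Preliminaries

### A. Notation

All norms and distances are taken in the infinity norm. Boxes are closed and may be degenerate, so finite input sets are allowed, as in the example of [1]. An $r$-net of a set is a subset within distance $r$ of each of its points. Unless stated otherwise, asymptotic constants may depend on $n,m,p,\rho,\varepsilon$ and the constant $\Lambda$ below, but not on $\theta$, $\delta$ or $K$.

### B. System Model

A control system is a tuple $\Sigma=(\mathbb X,\mathbb S,\mathbb U,f,h)$. The state set $\mathbb X\subset\mathbb R^n$, the secret $\mathbb S\subseteq\mathbb X$ and the input set $\mathbb U\subset\mathbb R^m$ are finite unions of boxes. The maps are $f:\mathbb X\times\mathbb U\to\mathbb X$ and $h:\mathbb X\to[0,1]^p$.

A *run* $x_0\dots x_k$ starts anywhere in $\mathbb X$ and satisfies $x_{i+1}=f(x_i,u_i)$ with $u_i\in\mathbb U$. Its *output run* is $h(x_0)\dots h(x_k)$. The inflated secret is
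$$
\mathbb S^\theta=\{x\in\mathbb X:\operatorname{dist}(x,\mathbb S)\le\theta\}.
$$

**Definition 1.** Let $\rho\in(0,1)$ and $\Lambda\ge1$. The system is *$\rho$-contractive* if $\mathbb X$ and $\mathbb U$ have diameter at most $\Lambda$, the map $h$ is $\Lambda$-Lipschitz, and
$$
\|f(x,u)-f(x',u')\|\le\rho\|x-x'\|+\Lambda\|u-u'\|.
$$

### C. Approximate Pre-Opacity with Two Tolerances

**Definition 2** ([1]). The system is *$K$-step $\delta$-approximate pre-opaque* if, for every run $x_0\dots x_k$ and every $t\ge K$, some run $x'_0\dots x'_{k+t}$ satisfies $\|h(x_i)-h(x'_i)\|\le\delta$ for $i\le k$ and $x'_{k+t}\notin\mathbb S$.

For an output run $y=y_0\dots y_k$, define the prediction set
$$
P_\delta(y)=\{x'_{k+K}:\ x'_0\dots x'_{k+K}\text{ is a run},\ \|h(x'_i)-y_i\|\le\delta\text{ for }i\le k\}.
$$
As in [1, Theorem 1], Definition 2 is equivalent to
$$
P_\delta(y)\not\subseteq\mathbb S\quad\text{for every output run }y. \tag{1}
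$$
Indeed, (1) is the case $t=K$. The case $t>K$ follows by first extending the given run by $t-K$ steps.

**Definition 3.** An algorithm solves *$(\varepsilon,\theta)$-verification* if it

- accepts whenever $\Sigma$ is $K$-step $\delta$-approximate pre-opaque for the secret $\mathbb S^\theta$, and
- accepts only if $\Sigma$ is $K$-step $(\delta+\varepsilon)$-approximate pre-opaque for the secret $\mathbb S$.

An *$(\varepsilon,\theta)$-predictor* is a deterministic finite-state machine that reads outputs and has a set of alarm states. For every output run $y$, it must satisfy
$$
P_{\delta+\varepsilon}(y)\subseteq\mathbb S\ \Longrightarrow\ \text{alarm after }y\ \Longrightarrow\ P_\delta(y)\subseteq\mathbb S^\theta .
$$

A predictor does the job of the estimator and the $K$-step indicator of [1], but it may be built in any way.

### D. Abstractions and Their Estimators

Let $\hat S$ be a finite transition system with initial states, secret states and outputs. An *$\varepsilon_0$-AKP simulation relation* [1] from $\Sigma$ to $\hat S$ satisfies four conditions.

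- **(R1)** Every state of $\Sigma$ is related to an initial state of $\hat S$, and every initial state of $\hat S$ is related to a state of $\Sigma$.
- **(R2)** Related states have outputs within $\varepsilon_0$.
- **(R3)** For a related pair, each successor of either state is related to some successor of the other.
- **(R4)** For a related pair, each non-secret abstract successor is related to a non-secret concrete successor.

The relation has *inflation at most $\theta$* if every state related to a secret abstract state lies in $\mathbb S^\theta$.

We use the *estimator* of $\hat S$ at precision $\hat\delta$ as characterized in [1, Proposition 1]. An abstract run $\hat x_0\dots\hat x_k$ from an initial state leads to the estimator state $(\hat x_k,q_k)$. Here $q_k$ consists of the end states of all such runs whose outputs stay within $\hat\delta$ of the outputs of this run. The set $q_{k+1}$ is determined by $q_k$ and $\hat x_{k+1}$. Only reachable estimator states are counted.

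The grid abstraction of [1] has state mesh $\eta\le\theta$ and input mesh $\mu$. It moves from $x$ under $u$ to every grid point within $\eta$ of $f(x,u)$. The following example shows that its estimator can be exponentially large for one fixed system.

**Example 1.** Let $\mathbb X=[-1,1]^3$, with states $(r,s,s')$ and output $\frac12(1+s,1+s')$. For inputs $(j,v,v')\in\{1,2,3\}\times[-1,1]^2$, put
$$
f=\begin{cases}
\big(|v|,\ (|v|-r)/2,\ (r-|v|)/2\big),&j=1,\\
(0,0,0),&j=2,\\
(-1,v,v'),&j=3.
\end{cases}
$$
This system is $\frac12$-contractive. Take $\mu=\eta\le1/128$ with $1/\eta\in\mathbb N$, and any $\hat\delta\in[0,1/8]$. On the grid, the estimator compares pairs $(s,s')$ with tolerance $\tau=\eta\lfloor2\hat\delta/\eta\rfloor\le1/4$. Call a state *active* if $r\ge-\eta$. Successors under modes 1 and 2 are active, while successors under mode 3 have $r\le-1+\eta$.

Mode 3 can display any sequence of grid pairs. First display $(-1,-1)$, which removes all active states from the estimate. For $c\in2\eta\mathbb Z\cap[0,1/2]$, call the pair $(c/2-\tau,-c/2-\tau)$ a *shift by $c$*. States that survive it satisfy $s\le c/2$ and $s'\le-c/2$. This has two consequences.

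- A surviving mode 1 successor has $\big||v|-r-c\big|\le2\eta$. It therefore comes from an active state, and its first coordinate is within $3\eta$ of $r+c$. The successor $(r+c,c/2,-c/2)$ survives whenever $0\le r+c\le1$.
- A mode 2 successor survives only if $c\le2\eta$, and $(0,0,0)$ survives if $c=0$.

Let $T=\lfloor(32\eta)^{-1/2}\rfloor$ and $g=16T\eta$. Apply the shifts $0,c_1,0,c_2,\dots,0,c_T$ with $c_i\in\{g,2g\}$. Their sum is at most $1$. The final estimate contains a state with $r=c_i+\dots+c_T$ for every $i$, and each of its active states has $r$ within $6T\eta<g/2$ of such a sum. Hence the estimate determines $c_1,\dots,c_T$. The estimator has at least $2^T=2^{\Omega(\theta^{-1/2})}$ states.

## III. Verification of Approximate Pre-Opacity with Small Inflation

In this section, we remove the exponential dependence on $1/\theta$. Whether a run matches the observation depends on its whole past, but this needs checking only to accuracy $\varepsilon$. Whether it ends outside the secret needs accuracy $\theta$, but this depends only on its last $L+O(1)$ inputs. We therefore take subsets of a coarse grid only, and use a fine grid on a short window.

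### A. Two-Scale Estimator

Let $\Sigma$ be $\rho$-contractive and let $0\le K\le L$. Put
$$
\sigma=\frac{\varepsilon-1/b}{4}>0,\qquad
\eta=\frac{(1-\rho)\sigma}{2\Lambda},\qquad
\nu=\min\Big\{\eta,\frac{(1-\rho)\theta}{8}\Big\}.
$$
Choose an $\eta$-net $G$ of $\mathbb X$, a $\nu$-net $F\supseteq G$ of $\mathbb X$, and a $(\nu/\Lambda)$-net $V$ of $\mathbb U$, with
$$
|G|=O(1),\qquad |F|=O(\theta^{-n}),\qquad |V|=O(\theta^{-m}).
$$
Let $\pi_G$ and $\pi_F$ be nearest-point maps. Inputs $v_i\in V$ generate *coarse paths* $g_{i+1}=\pi_G(f(g_i,v_i))$ and *fine paths* $z_{i+1}=\pi_F(f(z_i,v_i))$.

Suppose that a run has inputs $u_i$ with $\|u_i-v_i\|\le\nu/\Lambda$. Its distance $e_i$ from a coarse path satisfies $e_{i+1}\le\rho e_i+2\eta$. Its distance from a fine path satisfies $e_{i+1}\le\rho e_i+2\nu$. Consequently,
$$
\|x_0-g_0\|\le2\eta\ \Longrightarrow\ \|h(x_i)-h(g_i)\|\le\sigma\quad\text{for all }i, \tag{2}
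$$
$$
\|x_i-z_i\|\le\rho^{i-j}\|x_j-z_j\|+\theta/4\quad\text{for }i\ge j. \tag{3}
$$
Let $L_0$ be the least integer with $\Lambda\rho^{L_0}\le1/4$, and put $\ell=L-K+L_0$. Then
$$
\Lambda\rho^{\ell+K}\le\theta/4. \tag{4}
$$

Partition $[0,1]^p$ into $M$ cubic *cells* of side $1/b$. A word $a=a_0\dots a_k$ of cells is a *code* of $y_0\dots y_k$ if $\operatorname{dist}(y_i,a_i)\le\sigma$ for all $i$. For a cell $c$, let
$$
G_c=\{g\in G:\operatorname{dist}(h(g),c)\le\delta+2\sigma\}.
$$
The coarse estimates of $a$ are
$$
q_0=G_{a_0},\qquad q_{i+1}=\{\pi_G(f(g,v)):g\in q_i,\ v\in V\}\cap G_{a_{i+1}}. \tag{5}
$$
The *window* of $a$ is the pair $(q_j,a_{j+1}\dots a_k)$, where $j=\max\{0,k-\ell\}$.

**Definition 4.** A window $(q,w_1\dots w_t)$ is *covered* if there are $z_0\in F$ with $g_0=\pi_G(z_0)\in q$, and $t+K$ inputs in $V$, such that the resulting coarse and fine paths satisfy
$$
g_i\in G_{w_i}\quad(1\le i\le t),\qquad \operatorname{dist}(z_{t+K},\mathbb S)>\theta/2 .
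$$

The next result shows that the window retains all the information we need.

**Proposition 1.** If $a$ is a code of an output run $y$, then
$$
P_\delta(y)\not\subseteq\mathbb S^\theta\ \Longrightarrow\ \text{the window of }a\text{ is covered}\ \Longrightarrow\ P_{\delta+\varepsilon}(y)\not\subseteq\mathbb S .
$$

*Proof.* For the first implication, let $x_0\dots x_{k+K}$ witness $P_\delta(y)\not\subseteq\mathbb S^\theta$. Round its inputs to $V$, and follow the coarse path from $g_0=\pi_G(\pi_F(x_0))$. By (2), $\operatorname{dist}(h(g_i),a_i)\le\sigma+\delta+\sigma$ for $i\le k$. Thus $g_i\in G_{a_i}$ for $i\le k$, and $g_j\in q_j$.

Start a fine path at time $j$, from $z_0=\pi_F(x_0)$ if $j=0$ and from $z_j=g_j$ otherwise. In both cases $\pi_G(z_j)=g_j$. Also,
$$
\rho^{k+K-j}\|x_j-z_j\|\le\theta/4.
$$
This follows from $\nu\le\theta/4$ if $j=0$, and from (4) otherwise. By (3), $\|x_{k+K}-z_{k+K}\|\le\theta/2$. Since $\operatorname{dist}(x_{k+K},\mathbb S)>\theta$, the window is covered.

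For the second implication, take the paths of Definition 4 and index them from time $j$. If $j=0$, put $x_0=z_0$. If $j>0$, use $g_j\in q_j$ to extend the coarse path back to time $0$ with $g_i\in G_{a_i}$, and put $x_0=g_0$. Run $\Sigma$ from $x_0$ with the inputs of the coarse path. By (2),
$$
\|h(x_i)-y_i\|\le\sigma+(\delta+2\sigma)+1/b+\sigma=\delta+\varepsilon\qquad(i\le k).
$$
By (3) and (4), $\|x_{k+K}-z_{k+K}\|\le\theta/2$. Hence $x_{k+K}\notin\mathbb S$. ∎

### B. Size and Running Time

**Theorem 1.** Let $\Sigma$ be $\rho$-contractive, $\delta\ge0$ and $0\le K\le L$. Then $\Sigma$ has an $(\varepsilon,\theta)$-predictor with at most $2^{|G|+1}M^\ell=O(M^{L-K})$ states.

*Proof.* The machine replaces each output by its cell and stores the window. It appends each new cell to the stored word. When the word becomes longer than $\ell$, it removes the oldest cell and uses it to update $q$ by (5). It raises the alarm exactly when the window is not covered, which is correct by Proposition 1. Including a start state, it has at most $1+2^{|G|}\sum_{t\le\ell}M^t\le2^{|G|+1}M^\ell$ states. ∎

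For running times, the nets are taken as given. We count arithmetic operations and evaluations of $f$, $h$, $\pi_G$, $\pi_F$ and $\operatorname{dist}(\cdot,\mathbb S)$. We use Coppersmith's theorem [10] that an $N\times\lfloor N^{0.17}\rfloor$ matrix and an $\lfloor N^{0.17}\rfloor\times N$ matrix can be multiplied in $N^{2+o(1)}$ operations. Its use below follows the split-and-list method [11].

**Theorem 2.** For $\rho$-contractive systems, $\delta\ge0$ and $0\le K\le L$, $(\varepsilon,\theta)$-verification can be solved in time
$$
\big(M^{L-K}+\theta^{-12(n+m)}\big)^{1+o(1)}\qquad(\theta\to0).
$$

*Proof.* Call a word *realized* if it lists the cells of $h(g_0),\dots,h(g_k)$ for some coarse path. By (2), every realized word is a code of an output run, and every output run has a realized code. The algorithm accepts exactly when all windows of realized words are covered. It is correct by (1) and Proposition 1.

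It remains to carry out this test. First compute the coarse transition graph. By graph search, find all pairs $(g,q)$ in which $g$ ends a coarse path and $q$ is the last coarse estimate of the word realized by that path. There are at most $|G|2^{|G|}$ pairs. Next, by $K$ backward steps, compute the set $E\subseteq F$ of points having a $K$-step fine path that ends farther than $\theta/2$ from $\mathbb S$. These computations take time $O((K+1)|F||V|)$.

The windows to be tested are the pairs $(q,w)$ in which $w$ lists the cells of $t$ further coarse steps from $g$. Here $t=\ell$, or else $t<\ell$ and $(g,q)$ comes from a path of length zero.

Fix $(g,q)$ and $t$. A pair in $G\times F$ *reads* a cell $c$ by applying one input to both components so that the new coarse component lies in $G_c$. The window $(q,w)$ is covered exactly when $w$ can be read from some pair $(\pi_G(z),z)$ with $\pi_G(z)\in q$, ending in $G\times E$.

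Split $w=w'w''$ into lengths $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$. For each $w'$, form the indicator row of the pairs reachable by reading $w'$. For each $w''$, form the indicator column of the pairs from which $w''$ can be read into $G\times E$. The $(w',w'')$ entry of the product is positive exactly when $(q,w)$ is covered. A second product, with inner dimension $|G|$, determines in the same way which words can be generated from $g$.

Choose $N\ge\max\{M^{\lceil\ell/2\rceil},(|G||F||V|)^6\}$ with $N^2=\Theta(M^{L-K}+\theta^{-12(n+m)})$. The matrices can be built in time $O(N\ell|G||F||V|)$, and their inner dimensions are at most $N^{1/6}$. Each product therefore takes time $N^{2+o(1)}$. There are $O(\ell)=O(\log N)$ products. ∎

The same construction gives a bound that is uniform in the output tolerance.

**Corollary 1.** Under the assumptions of Theorem 2, verification takes time $\exp O(\varepsilon^{-n}+L\log(2/\varepsilon))$, with a constant independent of $\varepsilon$.

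*Proof.* The construction uses only that $b>1/\varepsilon$. Take $b=\lceil2/\varepsilon\rceil$ instead, so that $\sigma\ge\varepsilon/8$. Then $|G|=O(\varepsilon^{-n})$ and $|F||V|=O((\varepsilon\theta)^{-n-m})$, uniformly in $\varepsilon$. For each pair $(g,q)$, test the at most $2b^{p\ell}$ words separately, each in time $O(\ell|G||F||V|)$. ∎

In particular, an inflation as small as $\exp(-\varepsilon^{-n}/\log(2/\varepsilon))$ is available in time $2^{O(\varepsilon^{-n})}$. The method of [1] guarantees that running time only for an inflation of order at least $\varepsilon$.

## IV. Lower Bounds for Pre-Opacity of Control Systems

The predictor above stores about $L-K$ quantized outputs in full. This may look wasteful, since for small $\varepsilon$ they contain many more bits than a state at resolution $\theta$. In this section, we show that they cannot be compressed. Throughout, $\delta=0$.

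### A. Fooling Sets

**Definition 5.** A set of runs is *fooling* if any two distinct members can be ordered so that their output runs $y,y'$ have the following property. For some nonempty word $s$, both runs can be continued with outputs $s$, and
$$
P_0(ys)\not\subseteq\mathbb S^\theta,\qquad P_\varepsilon(y's)\subseteq\mathbb S .
$$

**Lemma 1.** Suppose that $\Sigma$ has a fooling set of size $N$.

1. Every $(\varepsilon,\theta)$-predictor has at least $N$ states.
2. Suppose that there is an $\varepsilon_0$-AKP simulation relation from $\Sigma$ to $\hat S$ with inflation at most $\theta$, and that $2\varepsilon_0\le\hat\delta\le\varepsilon-2\varepsilon_0$. Then the estimator of $\hat S$ at precision $\hat\delta$ has at least $N$ states.

The lower limit on $\hat\delta$ keeps equal concrete observations indistinguishable in $\hat S$. The upper limit is what [1, Theorem 2] needs to certify precision $\varepsilon$.

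*Proof.* A predictor raises the alarm after $y's$ and not after $ys$. Its states after $y$ and $y'$ therefore differ, which proves 1).

For 2), choose a related abstract run for each member of the fooling set, using (R1) and (R3). Suppose that two of them, for $y$ and $y'$, lead to the same estimator state. Continue the first concrete run with outputs $s$, match this continuation by (R3), and append the match to both abstract runs. The extended runs lead to the same estimate $q$. Their outputs are within $\varepsilon_0$ of $ys$ and $y's$, respectively.

Take a run witnessing $P_0(ys)\not\subseteq\mathbb S^\theta$ and a related abstract run. During the observation, the latter stays within $2\varepsilon_0\le\hat\delta$ of the first extended run. Its last state is non-secret, by the bound on the inflation. Hence some $\hat x\in q$ has a $K$-step path to a non-secret state.

The set $q$ is also the estimate of the second extended run. So $\hat x$ ends an abstract run whose outputs are within $\hat\delta+\varepsilon_0$ of $y's$. Append the $K$-step path. Transfer the result to $\Sigma$ by (R1) and (R3), using (R4) at the last step. The concrete run is within $\hat\delta+2\varepsilon_0\le\varepsilon$ of $y's$ and ends outside $\mathbb S$. This contradicts $P_\varepsilon(y's)\subseteq\mathbb S$. ∎

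### B. Construction of Hard Systems

Assume that $1/\varepsilon\notin\mathbb N$, and let
$$
A=\{0,\tfrac1{b-1},\tfrac2{b-1},\dots,1\}^p .
$$
This alphabet has $M$ letters, and distinct letters are more than $\varepsilon$ apart. A *pattern* of length $d$ is a product of $d$ subsets of $A$. Given patterns $\Pi_w=A_{w,1}\times\dots\times A_{w,d}$ for $1\le w\le W$, put
$$
J=d+K,\qquad\gamma=\frac{1-\rho}{W+b},\qquad c_w=\rho+(w+1)\gamma\quad(0\le w\le W),
$$
$$
Z_a=\{0\}\cup\{\rho^{j-1}c_w:\ 1\le w\le W,\ 1\le j\le d,\ a\notin A_{w,j}\}\qquad(a\in A).
$$

The *pattern system* has states $(y,c,r)\in[0,1]^p\times[0,1]\times[-\gamma,\gamma]$ and output $y$. Its input set is $A\times\{0,c_1,\dots,c_W\}$, and its transitions are
$$
\begin{aligned}
\text{start input }(a,c_w):&\quad(y,c,r)\mapsto(a,\ c_w,\ \gamma),\\
\text{continue input }(a,0):&\quad(y,c,r)\mapsto\big(a,\ \rho c,\ \rho\min\{r,\operatorname{dist}(c,Z_a)\}\big).
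\end{aligned}
$$
A state is non-secret exactly when $\rho^{J+1}<c<\rho^J$ and $r>0$. The secret is thus a union of three boxes. Informally, $c$ records which pattern is being checked and for how long, and $r$ drops to zero at a mismatch.

This system is $\rho$-contractive with $\Lambda=1/\rho$. For each fixed input, the transition is $\rho$-Lipschitz in the state. At a fixed state, two inputs of the same type give successors no farther apart than the inputs, because $\gamma<1/(b-1)$. Inputs of different types are at least $\rho$ apart, while the state set has diameter $1$.

The output runs are the words $y_0a_1\dots a_k$ with $y_0\in[0,1]^p$ and $a_i\in A$. Every run can be continued with any letters.

**Lemma 2.** Let $\theta<\gamma\rho^J$ and $y=y_0a_1\dots a_k$. If $k\le d$, or if the last $d$ letters of $y$ belong to some pattern, then $P_0(y)\not\subseteq\mathbb S^\theta$. Otherwise $P_\varepsilon(y)\subseteq\mathbb S$.

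*Proof.* For each $j\ge0$, the points $\rho^jc_0,\dots,\rho^jc_W$ lie in $(\rho^{j+1},\rho^j)$. They are at least $\rho^j\gamma$ from each other and from both endpoints. Hence a continue input with letter $a$ takes $(c,r)=\rho^j(c_w,\gamma)$ to $\rho^{j+1}(c_w,\gamma)$, except when
$$
w\ge1,\qquad j<d,\qquad a\notin A_{w,j+1}.
$$
In that case $r$ becomes zero and stays zero until the next start input. Note also that a state with $(c,r)=\rho^J(c_w,\gamma)$ is at distance at least $\gamma\rho^J>\theta$ from $\mathbb S$.

If $k\le d$, begin at $(y_0,\rho^{d-k}c_0,\rho^{d-k}\gamma)$ and reproduce $y$ with continue inputs. If $k>d$ and the last $d$ letters belong to $\Pi_w$, reproduce $y$ using the start input for $w$ to enter time $k-d$, and continue inputs afterwards. In both cases, $K$ more continue inputs lead to a state outside $\mathbb S^\theta$.

Conversely, let $k>d$, and consider a run that is within $\varepsilon$ of $y$ and is non-secret at time $k+K$. Its letters at times $1,\dots,k$ equal those of $y$. It uses a start input, since otherwise its final $c$ is at most $\rho^{k+K}\le\rho^{J+1}$.

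Suppose that its last start input enters time $i$ and has index $w$. Its final $c$ is then $\rho^{k+K-i}c_w$, which forces $i=k-d$. Its final $r$ is positive, so $a_{k-d+1}\dots a_k\in\Pi_w$. ∎

### C. Optimality of the Upper Bounds

We first treat the number of states. The argument adapts the classical example in which an automaton must recall a letter at a fixed distance from the end of a word.

**Theorem 3.** Fix $p\ge1$ and $\rho,\varepsilon\in(0,1)$ with $1/\varepsilon\notin\mathbb N$. For every $\theta\in(0,1)$ and $0\le K\le L$, some $\rho$-contractive system with $n=p+2$, $m=p+1$ and $\Lambda=1/\rho$ has a fooling set of size $\Omega(M^{L-K})$. Hence all predictors and estimators in Lemma 1 have $\Omega(M^{L-K})$ states for this system.

*Proof.* Take the $M$ patterns $\{a\}\times A^{d-2}\times\{a\}$ with $a\in A$. Then $\gamma$ depends only on $p,\rho,\varepsilon$. Let $d$ be the largest integer with $\theta<\gamma\rho^{d+K}$, so that $d=L-K-O(1)$. If $d<2$, then $M^{L-K}=O(1)$ and a single run of any pattern system suffices.

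Otherwise, fix $a_*\in A$. For each $u\in A^{d-1}$, choose a run with output $a_*a_*u$. Suppose that $u_j\ne u'_j$, and let $s\in A^j$ end with $u_j$. The last $d$ letters of $a_*a_*us$ begin and end with $u_j$. The last $d$ letters of $a_*a_*u's$ begin with $u'_j$ and end with $u_j$. Both words have final time $k=d+j>d$. By Lemma 2, the $M^{d-1}$ runs form a fooling set. ∎

We next turn to running time. SETH [12] asserts that for every $\alpha>0$ there is $k$ such that satisfiability of $k$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\alpha)N})$. As in the universality reduction of Fernau and Krebs [13], adapted to opacity in [5], the observation spells a candidate solution and a non-secret run exhibits a violated constraint.

**Theorem 4.** Assume SETH. Fix $p,\rho,\varepsilon$ as in Theorem 3, with $\rho$ rational. Fix $K_0\in\mathbb N$ and a rational $\kappa\in[0,1)$, and let $K=K_0+\lfloor\kappa L\rfloor$. For no $\alpha\in(0,1)$ can $(\varepsilon,\theta)$-verification be solved in time $O(M^{(1-\alpha)(L-K)})$. This holds for pattern systems given explicitly by rational data.

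*Proof.* Suppose that such an algorithm exists. Choose an integer $t$ so large that $t'=\lfloor t\log_2M\rfloor$ satisfies
$$
(1-\alpha)\,t\log_2M\le(1-\alpha/2)\,t'.
$$
Fix a surjection $A^t\to\{0,1\}^{t'}$.

Given a $k$-CNF formula with $N$ variables, split the variables into blocks of at most $t'$, and put $d=t\lceil N/t'\rceil$. Each word in $A^d$ now encodes an assignment, and each assignment is encoded. For every clause, and every choice of letters on the at most $k$ blocks it touches that falsifies it, create one pattern. This pattern fixes those letters and leaves the others free. There are $W=O(N^k)$ patterns, and they cover $A^d$ exactly when the formula is unsatisfiable.

Choose the least $L$ with $\rho^{L-K}<\gamma\rho^d$, and put $\theta=\rho^L$. The difference $L-K$ increases by at most one when $L$ increases by one. Hence $L-K=d+O(\log N)$ and $L=O(N)$, and the system can be written down in polynomial time.

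By Lemma 2 and (1), the algorithm must accept if the formula is unsatisfiable and must reject otherwise. For each fixed $k$, this decides satisfiability in time
$$
M^{(1-\alpha)d}N^{O(1)}\le2^{(1-\alpha/2)N}N^{O(1)}=O(2^{(1-\alpha/3)N}),
$$
contradicting SETH. ∎

On these instances, each operation counted in Theorem 2 takes time polynomial in $\log(1/\theta)$. Therefore, under the assumptions of Theorem 4, the optimal time exponent in $1/\theta$ is exactly $(1-\kappa)D$ whenever this number is at least $12(2p+3)$.

### D. Incremental Stability Alone

The method of [1] assumes incremental input-to-state stability:
$$
\|x_k-x'_k\|\le\beta(\|x_0-x'_0\|,k)+\chi\big(\sup\nolimits_i\|u_i-u'_i\|\big),
$$
with $\beta$ of class $\mathcal{KL}$ and $\chi$ of class $\mathcal K_\infty$. Its quantization conditions can be met when $\beta(r,1)<r$ for all $r>0$. Theorem 1 does not extend to this whole class.

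**Proposition 2.** Fix $K$ and $\varepsilon\in(0,1)$. For every sufficiently small $\theta$, some system on $[0,1]^2\times[-1,1]$ with a scalar $1$-Lipschitz output has a fooling set of size $2^{\Omega(\theta^{-1/2})}$. The system is incrementally input-to-state stable with $\beta(r,k)=r/(1+kr)$ and $\chi(r)=21r$.

*Proof.* Let $\varphi(r)=r/(1+r)$ for $r\ge0$. Its iterates are $\varphi^j(r)=r/(1+jr)$, and $|\varphi(r)-\varphi(r')|\le\varphi(|r-r'|)$.

We modify the system of Theorem 3. Take $A=\{0,1\}$, $W=2$ and $c_w=4/(w+5)$. In $Z_a$, replace $\rho^{j-1}c_w$ by $\varphi^{j-1}(c_w)$. A start input now leads to $(a,c_w,1)$, and a continue input leads to
$$
\big(a,\ \varphi(c),\ \varphi(\max\{0,\min\{r,\operatorname{dist}(c,Z_a)\}\})\big).
$$
The non-secret states are those with $1/(J+2)<c<1/(J+1)$ and $r>0$.

Under equal inputs, a distance $r$ between states becomes at most $\varphi(r)$. Distinct inputs are at least $2/21$ apart, and the state set has diameter $2$. This gives the stated $\beta$ and $\chi$.

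Put $\gamma'=1/(4(J+2)^2)$. For $j\le J$, the three points
$$
\varphi^j(c_w)=\frac1{j+1+(w+1)/4}
$$
lie in $(1/(j+2),1/(j+1))$, at least $\gamma'$ from each other and from the endpoints. Starting from $r=1$, at most $J$ continue inputs without a mismatch therefore leave
$$
r\ge\varphi^J(\gamma')\ge\frac1{5(J+2)^2}.
$$

The proof of Lemma 2 now applies whenever $\theta<1/(5(J+2)^2)$. For $k\le d$, one begins at $(y_0,\varphi^{d-k}(c_0),1)$. For $k>d$, a run without a start input ends with $c\le\varphi^{J+1}(1)=1/(J+2)$. The proof of Theorem 3 then gives a fooling set of size $2^{d-1}$, and we may take $d=\Theta(\theta^{-1/2})$. ∎

## V. Example: A Fixed Linear System

The hard systems above have features of size about $\theta$. Here we show that a large exponent occurs without such features. Fix $K$ and an integer $N\ge5$. Constants in this section may depend on both. Put
$$
Q=2^N,\qquad B=2Q+1,\qquad\lambda=Q/B<1/2 .
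$$
Let $\Gamma\subset[-\frac12,\frac12]^N$ consist of three kinds of vectors:

- the *write* vectors $\{0,\frac12\}^N$;
- the *add* vectors $(e/B,\dots,e/B)$, for integers $|e|\le Q$;
- for each $i\le N$, the *select* vector with entry $0$ at position $i$ and $-\frac12$ elsewhere.

Choose an injective numbering $\#:\Gamma\to\{0,\dots,4Q-1\}$. On $\mathbb X=[0,1]\times[1,N]\times[-1,1]$, consider the system with output $y$ and dynamics
$$
y^+=\frac{2N\#(\omega)+N+i-c}{8NQ},\qquad c^+=i,\qquad z^+=\lambda z+\omega_i, \tag{6}
$$
where $\omega\in\Gamma$ and $i\in\{1,\dots,N\}$ are chosen at each step. It has the form $x^+=\mathsf Ax+u$ with a finite input set and rational data, and it is $\frac12$-contractive. The secret is the box
$$
\mathbb S=\{(y,c,z)\in\mathbb X:z\le s_K\},\qquad s_K=\tfrac12\sum_{j=0}^{K-1}\lambda^j .
$$

**Theorem 5.** Let $\varepsilon<1/(8N2^N)$. As $\theta\to0$, system (6) has fooling sets of size $\Omega(\theta^{-(N-1)})$.

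*Proof.* The largest value reachable from $z$ in $K$ steps is $s_K+\lambda^Kz$. So every prediction from $z\le0$ is secret, while some prediction lies outside $\mathbb S^\theta$ if $\lambda^Kz>\theta$.

*Runs that match an observation.* Consider the run from $(0,1,0)$ that uses $i=1$ and a given sequence of vectors. For each $i$, the run from $(0,i,0)$ that uses $i$ and the same vectors has the same outputs.

Conversely, every run has an integer $c$ from time $1$ on. The numerator in (6) is then an integer that determines both $\omega$ and $i-c$. Hence a run within $\varepsilon$ of the given one keeps $c$ constant from time $1$, and uses the same vectors after its first step.

*Writing.* For a word $w=\omega^1\dots\omega^d$ of write vectors, put
$$
z_i(w)=\sum_{k=1}^d\lambda^{d-k}\omega_i^k\in[0,1),\qquad\Delta=\frac{\lambda^d}{6(Q+1)}.
$$
Choose $T$ with $\lambda^T\le\Delta$. Associate with $w$ the run from $(0,1,0)$ that uses $i=1$ and applies $T+1$ zero vectors followed by $w$. Every matching run with $c=i$ ends with $|z-z_i(w)|\le\Delta$, and an exactly matching run ends with $z=z_i(w)$.

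If $w\ne w'$, they differ in some coordinate $i$. Let $k$ be the last position at which they differ in that coordinate. Then
$$
|z_i(w)-z_i(w')|\ge\frac{\lambda^{d-k}}2\Big(1-\frac\lambda{1-\lambda}\Big)=\frac{\lambda^{d-k}}{2(Q+1)}\ge3\Delta .
$$
Assume that $z_i(w)>z_i(w')$. Let $j$ be the least integer with $Q^{-j}\le\Delta$. There is $t\in Q^{-j}\mathbb Z\cap(0,1)$ with
$$
z_i(w')+\Delta\le t\le z_i(w)-\Delta .
$$

*Reading.* We steer $t$ to zero with $j$ add vectors, as in rational-base numeration [14]. If $t=a/Q^j$ with $a\in\mathbb Z$, then
$$
\lambda t+\frac eB=\frac{a+eQ^{j-1}}{BQ^{j-1}}.
$$
Since $\gcd(B,Q)=1$, some integer $|e|\le Q$ makes the numerator divisible by $B$. The new value lies in $Q^{-(j-1)}\mathbb Z$ and has modulus at most $2\lambda<1$. After $j$ such steps, the value is an integer of modulus less than one, and so it is zero. The same vectors take an arbitrary $z$ to $\lambda^j(z-t)$.

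Continue both runs with these vectors, followed by the select vector for $i$. The two continuations have the same outputs. For $w$, an exactly matching run ends with $z\ge\lambda^{j+1}\Delta$. For $w'$, each matching run with $c=i$ ends with $z\le0$, and every other matching run ends with $z\le\lambda-\frac12<0$. The $Q^d$ runs therefore form a fooling set whenever $\theta<\lambda^{K+j+1}\Delta$.

*The exponent.* Since $Q^{-j}=\Theta(\Delta)=\Theta(\lambda^d)$, we have
$$
\lambda^j\Delta=\Theta(B^{-j})=\Theta\big(\lambda^{d\log B/\log Q}\big).
$$
Put $\tau=\log_2(1+\frac1{2Q})<2^{-N}$. The largest admissible $d$ gives $Q^d=\Omega(\theta^{-D'})$, where
$$
D'=\frac{(\log Q)^2}{\log B\,\log(1/\lambda)}=\frac{N^2}{(N+1+\tau)(1+\tau)}.
$$
The inequality $D'\ge N-1$ is equivalent to $\tau(N-1)(N+2+\tau)\le1$. This holds because $(N-1)(N+3)\le2^N$ for $N\ge5$. ∎

Given $\varepsilon<1/1280$, take the largest $N$ with $8N2^N<1/\varepsilon$. Then
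$$
N-1\ge\log_2(1/\varepsilon)-\log_2\log_2(1/\varepsilon)-5 .
$$
For the same system, Theorem 1 gives the exponent $D=\log_2(\lfloor1/\varepsilon\rfloor+1)$. The ratio of the lower and upper exponents thus tends to one as $\varepsilon\to0$.

## VI. Conclusion

We separated the two approximations made in abstraction-based verification of pre-opacity. For contractive systems at a fixed output tolerance, the cost of secret inflation is polynomial in $1/\theta$. When $1/\varepsilon$ is not an integer and $K\le L$, the worst-case predictor size in dimension $p+2$ is $\Theta(\theta^{-D}M^{-K})$. No abstraction that meets the tolerances of Lemma 1 has an estimator of smaller order. Under SETH and for rational $\rho$, the same quantity gives the optimal time exponent whenever it dominates the second term of Theorem 2. It remains open to find the time exponent when that second term dominates, and to close the $O(\log D)$ gap for fixed linear systems.
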